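# Asymptotically exact synchronization thresholds for weakly coupled large-scale lattices with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conditions of Diwadkar and Vaidya for global mean square synchronization, internal instability and link noise share a single margin. We prove that this trade-off disappears on large networks whose slow Laplacian modes are smooth, such as nearest neighbour lattices of fixed dimension with relatively short links. The agents are scalar, with a monotone Lipschitz nonlinearity. The links are independent and satisfy a common tail bound. Under explicit bounds on the gain, nonlinearity and dispersion, the worst-case synchronization rate is asymptotically that of the noise-free network. For weak coupling and equal link dispersions, this determines the limiting synchronization region up to its boundary. In normalized coordinates the region is the unit square, whereas the earlier Riccati conditions certify at most a triangle. A second criterion enlarges the earlier scalar condition on every network.

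---

Synchronization is a competition between the instability of individual systems and the averaging performed by their network. For fixed links, the master stability function describes this competition locally [3], and the connection graph method gives global conditions [4]. For random links, there are global results under fast switching [5] and a local master stability function [6]. In this paper, we ask how much link noise a large nonlinear network can tolerate while synchronizing from every initial state.

For linear agents the second moments obey a closed recursion. It has been used to find convergence rates under link failures [7] and noise thresholds for consensus, both on general graphs [8] and on lattices [9]. Li and Chen [10] give a spectral sufficient condition for unstable linear agents and note that its conservatism is unclear.

For nonlinear agents the moments do not close. The closest work is that of Diwadkar and Vaidya, who obtained a scalar sufficient condition [1] and a more general matrix Riccati condition [1, 2]. The noise allowed by their scalar condition tends to zero as the instability approaches the limit set by the algebraic connectivity.

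This paper makes two contributions for the model of [1]. The first concerns networks with smooth slow modes and independent links. Below an explicit noise level, we show that the noise consumes asymptotically none of the algebraic connectivity. For weak coupling and equal dispersions we prove a matching converse, and we show that no solution of the matrix Riccati condition gives this threshold. The second contribution is a criterion for arbitrary networks. It removes the trade-off when the nonlinearity and the algebraic connectivity are small relative to the link weights.

The main proof subtracts from the state a corrector built from the linear response to the noise. This device is familiar from homogenization and from the work of Da Prato and Debussche [11]. We also use Meyers' idea of extending a strict $L^2$ estimate to exponents slightly above two [12]. The additional step here is to keep the corrector uniformly small while preserving its martingale structure. Monotonicity then absorbs its whole interaction with the nonlinearity.

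## Results

### Synchronization Rate in Networks with Uncertain Links

Consider a connected undirected graph on $N$ nodes with nominal weights $\mu_e>0$ and largest weighted degree $d_{\max}$. For a link $e=\{i,j\}$, let $\ell_e$ be the difference of the $i$th and $j$th coordinate vectors. The nominal Laplacian $\mathcal L=\sum_e\mu_e\ell_e\ell_e^\top$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The dynamics are

$$
x_{t+1}=\Big(aI-g\mathcal L-g\sum_e\xi_e(t)\ell_e\ell_e^\top\Big)x_t-\phi(x_t)+v_t, \tag{1}
$$

with $a,g>0$. The function $\phi$ acts on each coordinate. It is *admissible* if it is nondecreasing, has Lipschitz constant at most $2/\delta$, and vanishes at zero.

The variables $\xi_e(t)$ are independent over links and times, and identically distributed in time. They have mean zero and variances $\sigma_e^2$, not all zero. The additive noise $v_t$ is i.i.d. and independent of the links, with entries of mean zero and variance $\omega^2$. We put

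$$
a_0=a-\frac1\delta,\qquad \theta=\frac{a-1}{g\lambda_2}.
$$

Thus $\theta$ is the fraction of the algebraic connectivity needed to offset the instability.

**Mean Square Synchronization:** Write $\langle x,y\rangle=\frac1N\sum_i(x^i-\bar x)(y^i-\bar y)$ and $|x|^2=\langle x,x\rangle$, where bars denote averages over nodes. System (1) is mean square synchronizing (MSS) if there are constants $C_1,C_2$ and $\beta<1$ such that

$$
E|x_t|^2\le C_1\beta^t|x_0|^2+C_2\omega^2 \tag{2}
$$

for all $x_0$, $t$ and $\omega\ge0$. This is the estimate from which [1] deduces its pairwise bounds.

**Link Statistics:** As in [1], let $\bar\gamma=\max_e\sigma_e^2/\mu_e$ be the largest coefficient of dispersion (CoD), and let $\tau=\lambda_{N_U}/(\lambda_{N_U}+\lambda_{2_D})$. Here $\lambda_{N_U}$ is the largest eigenvalue of the Laplacian $\mathcal L_U$ of the uncertain links. Likewise, $\lambda_{2_D}$ is the second smallest eigenvalue of the Laplacian $\mathcal L_D$ of the remaining links. If all links are uncertain, then $\tau=1$. Set

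$$
\Gamma=\frac{g\bar\gamma\tau}{a}.
$$

A function $H$ with $H(m)\to0$ as $m\to\infty$ is a *tail bound* if

$$
E\big[\xi_e^2;\ |\xi_e|>m\sigma_e\big]\le H(m)\sigma_e^2\quad\text{for all }e,m.
$$

Rescalings of any one law with finite variance have a common tail bound.

For $\delta>1$, the main result of [1] gives MSS when

$$
(a_0-g\lambda)^2+2\bar\gamma\tau g^2\lambda<\Big(1-\frac1\delta\Big)^2\quad\text{for }\lambda\in\{\lambda_2,\lambda_N\}. \tag{3}
$$

Since $a_0-g\lambda_2=1-1/\delta-(1-\theta)g\lambda_2$, this condition forces the trade-off

$$
g\bar\gamma\tau<\Big(1-\frac1\delta\Big)(1-\theta). \tag{4}
$$

To remove it, we use one further network parameter.

**Roughness of the Slow Modes:** For $K\ge1$, let $\mathcal S_K$ be the span of the eigenvectors of $\mathcal L$ with eigenvalues in $(0,K\lambda_2]$. Taking maxima over $u\in\mathcal S_K$ with $|u|=1$, define

$$
M=\max_u\|u\|_\infty^2\ge1,\qquad J=\max_u\max_e|\ell_e^\top u|,\qquad \chi(K)=MJ.
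$$

The roughness $\chi(K)$ is small when the slow modes are spread over the network and change little across each link.

The following is our main result. All proofs are in the Methods section.

**Result 1 (Mean Square Synchronization Rate):** *For every $0<\epsilon\le\frac12$ and every tail bound $H$, there is $\chi_0=\chi_0(\epsilon,H)>0$ with the following property. Suppose that the links have tail bound $H$, that $\chi(16/\epsilon^2)\le\chi_0$, and that*

$$
gd_{\max}\le a,\qquad a_0\ge\epsilon a,\qquad \Gamma+\frac{g\lambda_N}{2a_0}\le1-\epsilon. \tag{5}
$$

*Then, for every admissible $\phi$, every $x_0$, and $\omega=0$,*

$$
E|x_t|^2\le2\big(a-(1-\epsilon)g\lambda_2\big)^{2t}|x_0|^2. \tag{6}
$$

*If also $\theta<1-\epsilon$, then (1) is MSS.*

The dispersion does not appear in (6), and $\lambda_2$ does not appear in (5). The constant $\chi_0$ is independent of the network size. The next result shows that the rate $a-g\lambda_2$ cannot be improved.

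**Result 2 (Necessary Conditions):** *Let $a\ge1$, and let $\phi$ be admissible with $\phi'(0)=0$.*

*(a) A bound $E|x_t|^2\le Cr^{2t}|x_0|^2$, valid for $\omega=0$ and all $x_0,t$, requires $r\ge|a-g\lambda_k|$ for every $k\ge2$. In particular, MSS requires $\theta<1$ and $g\lambda_N<2a$.*

*(b) If $\sigma_e^2=\bar\gamma\mu_e$ on every link, then MSS also requires $\Gamma\min_e\pi_e<1$, where*

$$
\pi_e=\tfrac12\,\ell_e^\top\Big(I-\frac{g\mathcal L}{2a}\Big)^{-1}\ell_e\ge1.
$$

The assumption $\phi'(0)=0$ covers linear agents, as well as double-well maps whose slope at the origin is $a$.

### Decoupling of Internal Dynamics and Uncertainty

The sufficient and necessary conditions meet when the coupling is weak.

**Result 3 (Exact Threshold):** *Fix $\delta>1$. Consider a sequence of systems (1) with $a\ge1$, with $\sigma_e^2=\bar\gamma\mu_e$ on every link, and with a common tail bound. Suppose that*

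$$
\chi(K)\to0\ \text{ for every }K,\qquad g\lambda_N\to0,\qquad (\theta,g\bar\gamma)\to(\theta_*,\gamma_*)\in[0,\infty)^2.
$$

*(a) If $\max(\theta_*,\gamma_*)<1$, then all but finitely many of the systems are MSS for every admissible $\phi$.*

*(b) If $\max(\theta_*,\gamma_*)>1$, then all but finitely many fail to be MSS for every admissible $\phi$ with $\phi'(0)=0$.*

**Comparison with Riccati Conditions:** Let $B$ be the random matrix multiplying $x_t$ in (1), restricted to $\mathbf 1^\perp$. The most general condition of [1], which is Theorem 11 of [2] for scalar agents, asks for a matrix $0\prec P\prec\delta I$ with

$$
P\succ E[BPB]+E\big[(BP-I)(\delta I-P)^{-1}(PB-I)\big]. \tag{7}
$$

Condition (3) is obtained by taking $P$ proportional to the identity. Optimizing over all $P$ does not remove the trade-off.

**Result 4 (Limitation of the Riccati Condition):** *In the setting of Result 3, if (7) is solvable for infinitely many of the systems, then $\theta_*+\gamma_*\le1$.*

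For $\theta_*<1$, the true tolerable CoD therefore exceeds anything certified by (7) by an asymptotic factor of at least $1/(1-\theta_*)$. This factor is unbounded as $\theta_*\to1$.

**Role of the Roughness:** Some assumption on the graph is unavoidable. On a complete graph with identical links, $\phi=0$ and $\omega=0$, each step multiplies $E|x_t|^2$ by exactly $(a-g\lambda_2)^2+2g^2\bar\gamma\lambda_2$. There the trade-off is real.

### Thresholds in Nearest Neighbour Networks

**Result 5 (Networks with Smooth Slow Modes):** *Fix $K$.*

*(a) On the periodic lattice of fixed dimension $D$ and side $N_0$, join each node with equal weights to its $k$ nearest neighbours on each side along each axis. Then $\chi(K)=O(k/N_0)$ as $k/N_0\to0$.*

*(b) Fix $c\ge1$. On a line or ring, suppose that consecutive nodes are linked, and that all links have length at most $c$ and weight in $[1/c,c]$. Then $\chi(K)=O(N^{-1/2})$.*

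Consider the unit-weight ring with the gain $g=1/N$ used in [1], with $k=o(N)$ and links as in Result 3. For every $\theta_*\in[0,1)$, the largest CoD tolerated by all admissible nonlinearities is $(1+o(1))N$. For $\delta=2$ and $\theta=0.9$, condition (3) certifies less than $N/20$.

Result 1 also applies at fixed gain. Suppose each lattice link has weight one with a fixed probability $q\in(0,1)$, and weight zero otherwise. Then $\bar\gamma=1-q$ and $\lambda_N\le4kDq$, so (5) holds whenever $a_0\ge\epsilon a$ and $2kDg\le(1-\epsilon)a_0$. In this range, as $k/N_0\to0$, the threshold in $\theta$ tends to one, its value for the mean network.

### Synchronization on Arbitrary Networks

Without smoothness, we can still improve (3) by giving each Laplacian mode its own weight. This is a circle criterion argument of the kind used in [1, 2, 13], and it needs no tail bound. Let $u_2,\dots,u_N$ be eigenvectors for $\lambda_2,\dots,\lambda_N$, orthonormal in the Euclidean inner product. Let $R=\max_e\ell_e^\top\mathcal L^+\ell_e$ be the largest effective resistance across a link, so that $R\le1/\min_e\mu_e$.

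**Result 6 (Mode-Dependent Condition):** *Let $\phi$ be admissible.*

*(a) Suppose that $r>0$ and $p_2,\dots,p_N\in(0,\delta)$ satisfy, for every $k\ge2$,*

$$
\frac{p_k(a_0-g\lambda_k)^2}{1-p_k/\delta}+\frac1\delta+g^2\bar\gamma\tau\lambda_k\max_e\sum_{j\ge2}p_j(\ell_e^\top u_j)^2\le r^2p_k. \tag{8}
$$

*Then $E|x_t|^2\le\frac{\max p_k}{\min p_k}r^{2t}|x_0|^2$ for $\omega=0$, and (1) is MSS if $r<1$.*

*(b) Let $0<\epsilon\le\frac12$, and suppose that*

$$
g\lambda_N\le2(1-\epsilon)a,\qquad \Gamma\max_e\pi_e\le1-\epsilon,\qquad \Big(\lambda_2+\frac1{g\delta}\Big)R\le\frac{\epsilon^5}{20}. \tag{9}
$$

*Then (6) holds with prefactor $4/\epsilon$, and (1) is MSS if $\theta<1-\epsilon$.*

For $\delta>1$, the choice $p_k=1$ gives (3) with $\bar\gamma$ replaced by the smaller number $(1-1/\delta)\bar\gamma$. Thus part (a) contains the scalar condition of [1] on every network.

On edge-transitive networks with identical links, all $\pi_e$ are equal. If $a\ge1$ and the last inequality in (9) holds, the remaining conditions of part (b) then match Result 2 up to factors $1-\epsilon$, without weak coupling.

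## Discussion

On the networks of Result 3, internal instability and link noise impose separate limits. The instability acts on the slowest modes, while the noise injects energy across single links, where it is quickly dissipated. Condition (7) cannot exploit this separation. At weak coupling, the nonlinearity forces its Lyapunov matrix to be close to the identity.

The results have several restrictions. The constant $\chi_0$ supplied by the proof is very small, so Result 1 is mainly an asymptotic statement. Its proof uses independence of the links, whereas (3) and Result 6 need different links only to be uncorrelated. When the coupling and the nonlinearity are both of order one, Results 1 and 2 bracket the critical CoD but do not determine it. Finally, the constant $C_2$ in (2) may depend on the network, as it does in [1].

## Methods

**Removal of Additive Noise:** Suppose that $E|x_t|^2\le Cr^{2t}|x_0|^2$ for $\omega=0$ and all $x_0$, where $r<1$. Choose $n$ with $Cr^{2n}\le\frac14$. On each block of $n$ steps, compare the solution of (1) with the solution having the same starting state and links but no additive noise. The right side of (1) is Lipschitz in mean square. Hence the two solutions differ by at most $C'\omega$ in $L^2$ throughout the block, with $C'$ independent of the starting state. This gives

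$$
(E|x_{(j+1)n}|^2)^{1/2}\le\tfrac12(E|x_{jn}|^2)^{1/2}+C'\omega,
$$

and (2) follows. From now on, $\omega=0$.

**Normalization:** Put

$$
L=\frac{g\mathcal L}{a},\quad A=I-L,\quad \nu=\frac{g\lambda_2}{a},\quad \nu_N=\frac{g\lambda_N}{a},\quad b=\frac1{a\delta},\quad \eta_{t,e}=\frac{g\xi_e(t)}a.
$$

Let $s_e^2=E\eta_{t,e}^2$ and $Q(x)=\langle x,Lx\rangle$. The rescaled state $a^{-t}x_t$, which we again call $x_t$, satisfies

$$
x_{t+1}=Ax_t-\varphi_t-\sum_e\eta_{t,e}\ell_e\ell_e^\top x_t,\qquad \varphi_t=\phi_t(x_t). \tag{10}
$$

Each $\phi_t$ is deterministic, nondecreasing and $2b$-Lipschitz. We write $E_t$ for expectation conditional on the links before time $t$.

On $\mathbf 1^\perp$ we have $\lambda_{2_D}\mathcal L_U\preceq\lambda_{2_D}\lambda_{N_U}I\preceq\lambda_{N_U}\mathcal L_D$, so $\mathcal L_U\preceq\tau\mathcal L$. Since $|\ell_e|^2=2/N$, it follows that

$$
\sum_es_e^2\ell_e\ell_e^\top\preceq\Gamma L,\qquad E\Big|\sum_e\eta_{t,e}\ell_e\ell_e^\top x\Big|^2\le2\Gamma Q(x). \tag{11}
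$$

Set $F_t=\langle\varphi_t,x_t\rangle$. The identity $\langle x,y\rangle=\frac1{2N^2}\sum_{i,j}(x^i-x^j)(y^i-y^j)$ and the slope bounds give $|\varphi_t|^2\le2bF_t$.

**A Monotonicity Inequality:** Let $\|x\|_*=\min_c\frac1N\sum_i|x^i-c|$. We claim that every nondecreasing $\phi$ satisfies

$$
\langle\phi(x),x\rangle\ge\|\phi(x)\|_*\,\|x\|_*. \tag{12}
$$

Arrange the entries of $x$ as a nondecreasing step function $X$ on $(0,1)$, with steps of equal length. Let $X_\pm$ and $\Phi_\pm$ be the averages of $X$ and $\phi(X)$ on the upper and lower halves of the interval. The minimum defining $\|\cdot\|_*$ is attained at a median, so

$$
\|x\|_*=\tfrac12(X_+-X_-),\qquad \|\phi(x)\|_*=\tfrac12(\Phi_+-\Phi_-).
$$

Chebyshev's inequality for similarly ordered functions, applied on each half, gives

$$
\langle\phi(x),x\rangle\ge\tfrac12(\Phi_+X_++\Phi_-X_-)-\tfrac14(\Phi_++\Phi_-)(X_++X_-).
$$

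The right side equals $\frac14(\Phi_+-\Phi_-)(X_+-X_-)$, which proves (12).

Let $\Pi$ be the orthogonal projection onto $\mathcal S_K$. For $w\perp\mathbf 1$ we have $|\langle w,x\rangle|\le\|w\|_\infty\|x\|_*$, and therefore $|\Pi x|\le\sqrt M\|x\|_*$. Combining these bounds with (12) gives

$$
|\Pi x_t|\,|\Pi\varphi_t|\le MF_t,\qquad |\Pi x_t|\,|\langle w,\varphi_t\rangle|\le\sqrt M\,\|w\|_\infty F_t. \tag{13}
$$

**Proof of Result 1:** Take $K=16/\epsilon^2$. Throughout this proof, $C$ denotes constants that depend only on $\epsilon$.

*Step 1: Energy inequality.* Put $\kappa=\epsilon^2/4$ and $b'=b+\kappa$. By (5), $1-b\ge\epsilon$, so $1-b'\ge(1-b)(1-\epsilon/4)$. Hence

$$
\Gamma+\frac{\nu_N}{2(1-b')}\le1-\frac\epsilon2,\qquad 2-\nu_N\ge2\epsilon. \tag{14}
$$

For any vector $y$,

$$
|Ay-\varphi_t|^2=|y|^2-2Q(y)-2\langle\varphi_t,y\rangle+|Ly+\varphi_t|^2.
$$

The last term is at most $|Ly|^2/(1-b')+|\varphi_t|^2/b'$, and $|\varphi_t|^2/b'\le2(1-\kappa)F_t$. Thus

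$$
|Ay-\varphi_t|^2\le|y|^2-2Q(y)+\frac{|Ly|^2}{1-b'}-2\kappa F_t+2\langle\varphi_t,x_t-y\rangle. \tag{15}
$$

Take $y=x_t$, and use (11), (14) and $|Ly|^2\le\nu_NQ(y)$. We obtain

$$
E_t|x_{t+1}|^2\le|x_t|^2-\epsilon Q(x_t)-2\kappa F_t. \tag{16}
$$

In particular, $|x_t|^2$ is a supermartingale.

*Step 2: Parameters and reduction to one block.* Let $\rho\in(0,\frac14]$ be sufficiently small in terms of $\epsilon$. Choose in order $m\ge1$, $p>2$ and $\chi_0\in(0,\rho^2]$ such that

$$
H(m)\le\rho,\qquad (p-1)(2m)^{2-4/p}\le1+\frac\epsilon2,\qquad \Big(\frac{2\chi_0}{\rho^5}\Big)^{2-4/p}\le\rho.
$$

Evaluating $Q$ on an eigenvector for $\lambda_2$ gives $\nu\le J^2gd_{\max}/(2a)\le J^2$. Hence $M\nu\le\chi_0^2\le\rho^4$. Define

$$
n=\Big\lfloor\frac{\rho^4}{M\nu}\Big\rfloor\ge1,\qquad h=n\nu,\qquad \alpha=\rho h.
$$

Then $\rho^4/2\le Mh\le\rho^4$ and $(J/\alpha)^{2-4/p}\le\rho$.

We shall prove, for every sequence $\phi_t$ allowed in (10), that

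$$
E|x_n|^2\le\big(1-2(1-\epsilon)h\big)|x_0|^2. \tag{17}
$$

By Bernoulli's inequality, the factor in (17) is at most $(1-(1-\epsilon)\nu)^{2n}$, and the latter is at least $\frac12$. Iterating (17), using (16) within the last block, and undoing the rescaling therefore gives (6).

The class of nonlinearities is invariant under scaling, so we may take $|x_0|=1$. We may also assume $E|x_n|^2\ge1-2h$, since otherwise (17) holds. Then (16) gives

$$
E|x_t|^2\ge1-2h\quad(t\le n),\qquad \sum_{t<n}E\big[\epsilon Q(x_t)+2\kappa F_t\big]\le2h. \tag{18}
$$

*Step 3: The slow component is large and nearly constant.* Put $z_0=\Pi x_0$. By (11), (13) and $\|A\|\le1$,

$$
E_t|\Pi x_{t+1}|^2\le|\Pi x_t|^2+4MF_t+2Q(x_t).
$$

With (18), this gives $E|\Pi x_t|^2\le|z_0|^2+C\rho$ for $t\le n$. Since $Q(x)\ge K\nu(|x|^2-|\Pi x|^2)$, a second use of (18) yields $2h\ge\epsilon Kh(1-|z_0|^2-C\rho)$. For small $\rho$, it follows that

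$$
1-\epsilon/4\le|z_0|^2\le1. \tag{19}
$$

Define the stopping time

$$
T=n\wedge\inf\{t:|\Pi x_t-z_0|>\rho\}.
$$

For $t<T$ we have $\frac12\le|\Pi x_t|\le2$. Hence $|L\Pi x_t|\le2K\nu$, and $|\Pi\varphi_t|\le2MF_t$ by (13). Project (10), sum up to $T$, and bound the stopped noise sum in $L^2$. This gives

$$
E|\Pi x_T-z_0|\le2Kh+2M\sum_{t<n}EF_t+\Big(2\sum_{t<n}EQ(x_t)\Big)^{1/2}\le C\rho^2.
$$

By Markov's inequality, $\Pr(T<n)\le C\rho$. Therefore

$$
\nu\,ET\ge(1-C\rho)h. \tag{20}
$$

*Step 4: The linear response.* Let $\hat\eta_{t,e}$ be $\eta_{t,e}1_{\{|\eta_{t,e}|\le ms_e\}}$ minus its mean. Then $|\hat\eta_{t,e}|\le2ms_e$ and $E\hat\eta_{t,e}^2\le s_e^2$. Writing $\|\cdot\|_p$ for the $L^p$ norm of a random variable, our choices of $m$ and $p$ give

$$
(p-1)\|\hat\eta_{t,e}\|_p^2\le(1+\epsilon/2)s_e^2,\qquad E(\eta_{t,e}-\hat\eta_{t,e})^2\le\rho s_e^2. \tag{21}
$$

Starting from $z_0$, define

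$$
z_{t+1}=Az_t-\sum_eX_{t,e}\ell_e,\qquad X_{t,e}=\hat\eta_{t,e}\,\ell_e^\top z_t,\qquad G_{t,e}=\|\ell_e^\top z_t\|_p^2.
$$

Fix an order of the links, and order the pairs $(t,e)$ lexicographically. In this order the $X_{t,e}$ are martingale differences.

We use Rio's inequality [14]: if $p>2$, $U,V\in L^p$ and $E[V\mid U]=0$, then

$$
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2.
$$

Apply it repeatedly to the expansion of $\ell_f^\top z_t$. Since $\hat\eta_{k,e}$ is independent of $z_k$, we obtain

$$
G_{t,f}\le(\ell_f^\top A^tz_0)^2+\Big(1+\frac\epsilon2\Big)\sum_{k<t}\sum_es_e^2(\ell_f^\top A^{t-1-k}\ell_e)^2G_{k,e}. \tag{22}
$$

Condition (5) implies $\Gamma\le(1-\epsilon)(1-\nu_N/2)$. Hence, by (11), every $v\in\mathbb R^N$ satisfies

$$
\sum_{k\ge0}\sum_es_e^2(v^\top A^k\ell_e)^2\le\Gamma\sum_{k\ge0}v^\top LA^{2k}v\le\frac{\Gamma\,v^\top v}{2-\nu_N}\le\frac{1-\epsilon}2\,v^\top v. \tag{23}
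$$

In particular, $s_e\le1$.

We use (22) in two ways. First take the maximum over $t<n$ and $f$, and apply (23) with $v=\ell_f$. Next multiply by $s_f^2$, sum over $t<n$ and $f$, and apply (23) with $v=\ell_e$. In both cases the last term of (22) contributes at most $1-\epsilon/2$ times the left side. Since $|\ell_f^\top A^tz_0|\le J$ and $Q(A^tz_0)\le K\nu$, we conclude that

$$
\max_{t<n,\,e}G_{t,e}\le CJ^2,\qquad \frac1N\sum_{t<n}\sum_es_e^2G_{t,e}\le Ch. \tag{24}
$$

*Step 5: A uniformly small corrector.* Set $w_0=0$. To form $w_{t+1}$, start from $Aw_t$ and visit the links in order. Let $O_{t,e}$ be the event that both current endpoint values have modulus at most $\alpha/2$ when $e$ is reached. At that moment subtract $Y_{t,e}\ell_e$, where

$$
Y_{t,e}=1_{O_{t,e}}\Big(X_{t,e}1_{\{|X_{t,e}|\le\alpha/4\}}-E_t\big[X_{t,e}1_{\{|X_{t,e}|\le\alpha/4\}}\big]\Big).
$$

Thus $w_{t+1}=Aw_t-\sum_eY_{t,e}\ell_e$ and $w_t\perp\mathbf 1$. The matrix $A$ is stochastic because $gd_{\max}\le a$, and $|Y_{t,e}|\le\alpha/2$. By induction,

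$$
\|w_t\|_\infty\le\alpha\quad\text{for all }t. \tag{25}
$$

The event $O_{t,e}$ depends only on earlier pairs, so the $Y_{t,e}$ are also martingale differences. Moreover, $EY_{t,e}^2\le EX_{t,e}^2\le Cs_e^2J^2$ for $t<n$. When $(t,e)$ is reached, the current vector is

$$
-\sum_{k<t}\sum_fY_{k,f}A^{t-k}\ell_f-\sum_{f<e}Y_{t,f}\ell_f.
$$

By orthogonality and (23) with a coordinate vector, each entry has second moment at most $CJ^2$. Hence both $O_{t,e}^c$ and $\{|X_{t,e}|>\alpha/4\}$ have probability at most $CJ^2/\alpha^2$. Hölder's inequality now gives

$$
\begin{aligned}
E(X_{t,e}-Y_{t,e})^2&\le E[X_{t,e}^2;O_{t,e}^c]+E\big[X_{t,e}^2;|X_{t,e}|>\alpha/4\big]\\
&\le C\|X_{t,e}\|_p^2(J/\alpha)^{2-4/p}\le C\rho\,s_e^2G_{t,e}.
\end{aligned}
$$

Put $\zeta_t=\sum_e(X_{t,e}-Y_{t,e})\ell_e$ and $d_t=w_t+A^tz_0-z_t$. Then $d_0=0$ and $d_{t+1}=Ad_t+\zeta_t$. Use orthogonality, (24), and the bound $\sum_kLA^{2k}\preceq(2-\nu_N)^{-1}I$. These yield

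$$
\sum_{t<n}E|\zeta_t|^2\le C\rho h,\qquad \sum_{t<n}EQ(d_t)\le C\rho h. \tag{26}
$$

*Step 6: Decay of the corrected state.* Let $y_t=x_t-w_t$. Then $y_{t+1}=Ay_t-\varphi_t-\Delta_t$, where $E_t\Delta_t=0$ and

$$
\Delta_t=\sum_e\eta_{t,e}\ell_e\ell_e^\top(y_t-A^tz_0)+\sum_e\eta_{t,e}\ell_e\ell_e^\top d_t+\sum_e(\eta_{t,e}-\hat\eta_{t,e})\ell_e\ell_e^\top z_t+\zeta_t.
$$

By (11), (21), (24) and (26), the second moments of the last three terms, summed over $t<n$, are at most $C\rho h$. Young's inequality therefore gives

$$
E_t|\Delta_t|^2\le2(\Gamma+\epsilon/2)\,Q(y_t-A^tz_0)+Z_t,
$$

where $Z_t\ge0$ and $\sum_{t<n}EZ_t\le C\rho h$.

For $t<T$ and small $\rho$, (13) and (25) give

$$
|\langle\varphi_t,w_t\rangle|\le2\sqrt M\alpha F_t\le\kappa F_t.
$$

Thus the two nonlinear terms in (15) have a nonpositive sum. On $\{t<T\}$ we obtain

$$
E_t|y_{t+1}|^2-|y_t|^2\le-2Q(y_t)+\frac{|Ly_t|^2}{1-b'}+2\Big(\Gamma+\frac\epsilon2\Big)Q(y_t-A^tz_0)+Z_t. \tag{27}
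$$

The three quadratic terms split along $\mathcal S_K$ and its orthogonal complement. Since $A^tz_0\in\mathcal S_K$, the contribution of the complement is nonpositive by (14).

On $\mathcal S_K$ we have $|\Pi y_t-z_0|\le\rho+\alpha$ and $|A^tz_0-z_0|\le Kh$. By (19), the first term contributes at most $-2\nu(1-\epsilon/4-C\rho)$. The second contributes at most $C\nu^2$, and the third at most $C\rho^2\nu$. As $\nu\le h\le\rho$, the right side of (27) is at most

$$
-2\nu(1-\epsilon/4-C\rho)+Z_t.
$$

Sum up to $T$ and use (20). For small $\rho$,

$$
E|y_T|^2\le1-2h(1-\epsilon/4-C\rho)\le1.
$$

Finally, optional stopping in (16), together with (25), gives

$$
E|x_n|^2\le E|x_T|^2\le E|y_T|^2+2\alpha+\alpha^2\le1-2h(1-\epsilon/4-C\rho).
$$

None of the constants $C$ depends on $\rho$, $m$ or $p$. Choosing $C\rho\le3\epsilon/4$ proves (17), and hence Result 1. ∎

**Proof of Result 2:** Start (1) at $cx_0$, divide by $c$, and let $c\to0$. Since $\phi'(0)=0$, the solution converges almost surely at each time to the solution with $\phi=0$. By Fatou's lemma, the assumed bound passes to this linear system. Its mean is $(aI-g\mathcal L)^tx_0$, so Jensen's inequality gives $r\ge|a-g\lambda_k|$. Under MSS we may take $r<1$. This gives $\theta<1$ and $g\lambda_N<a+1\le2a$, proving (a).

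For (b), use (10) with $\varphi_t=0$. Let $P=(I-L/2)^{-1}\succeq I$ and $V(x)=\langle x,Px\rangle$. We have $APA-P=-2L$ and $\sum_es_e^2\ell_e\ell_e^\top=\Gamma L$. Therefore

$$
E_tV(x_{t+1})-V(x_t)\ge2\big(\Gamma\min_e\pi_e-1\big)Q(x_t).
$$

If $\Gamma\min_e\pi_e\ge1$, the rescaled state does not decay in mean square. Since $a\ge1$, neither does the original state. ∎

**Proof of Result 3:** We have $a=1+\theta g\lambda_2\to1$, $\Gamma\to\gamma_*$ and $gd_{\max}\le g\lambda_N\to0$. For (a), apply Result 1 with any positive

$$
\epsilon<\min\{1/2,\ 1-1/\delta,\ 1-\theta_*,\ 1-\gamma_*\}.
$$

Part (b) follows from Result 2, since $\pi_e\ge1$. ∎

**Proof of Result 4:** Let $\bar B=EB=aI-g\mathcal L$. Since $(\delta I-P)^{-1}\succeq I/\delta$, Jensen's inequality and (7) give

$$
P-\bar BP\bar B\succeq\frac1\delta(P\bar B-I)^\top(P\bar B-I)+g^2\sum_e\sigma_e^2(\ell_e^\top P\ell_e)\ell_e\ell_e^\top.
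$$

We have $\|P\|\le\delta$ and $\|\bar B-I\|\to0$, so the left side tends to zero in operator norm. Hence $\|P\bar B-I\|\to0$, and so $\|P-I\|\to0$. Now discard the first term on the right and evaluate at $u_2$:

$$
1-(a-g\lambda_2)^2\ge(2-o(1))\,g^2\bar\gamma\lambda_2.
$$

The left side is at most $2(1-\theta)g\lambda_2$. Dividing by $2g\lambda_2$ gives $1-\theta_*\ge\gamma_*$. ∎

**Proof of Result 5:** For (a), we may take unit weights. The Fourier mode with frequencies $j_1,\dots,j_D$, where $|j_i|\le N_0/2$, has eigenvalue $\sum_i\Lambda(j_i)$. Here

$$
\Lambda(j)=4\sum_{l=1}^k\sin^2\frac{\pi jl}{N_0}=2k+1-\frac{\sin((2k+1)\pi j/N_0)}{\sin(\pi j/N_0)}.
$$

Thus $\lambda_2\le\Lambda(1)\le4\pi^2k^3/N_0^2$. If $|j|k\le N_0/2$, the first formula gives $\Lambda(j)\ge16j^2k^3/(3N_0^2)$. Otherwise the second gives $\Lambda(j)>k$.

For small $k/N_0$, every slow mode therefore has $j_i^2\le8K$ for all $i$. The number of such modes is bounded in terms of $K$ and $D$. Each has modulus one and changes by $O(k/N_0)$ across a link. Cauchy–Schwarz gives $M=O(1)$ and $J=O(k/N_0)$.

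For (b), the test vector $\cos(2\pi i/N)$ gives $\lambda_2=O(N^{-2})$. If $u\in\mathcal S_K$ and $|u|=1$, then $u^\top\mathcal Lu\le K\lambda_2N=O(1/N)$. Hence $J=O(N^{-1/2})$. Since $u$ has mean zero,

$$
\|u\|_\infty\le\sum_{i<N}|u^{i+1}-u^i|\le(cN\,u^\top\mathcal Lu)^{1/2}=O(1).
$$

Thus $M=O(1)$. ∎

**Proof of Result 6:** For (a), we work with (1) without rescaling. Put $P=\sum_kp_ku_ku_k^\top$ and $\psi=x/\delta-\phi(x)$. The slope bounds give $|\psi|\le|x|/\delta$. The conditional mean of the next state is $(a_0I-g\mathcal L)x+\psi$. In each eigendirection, apply the scalar inequality

$$
p_k(y+y')^2\le\frac{p_ky^2}{1-p_k/\delta}+\delta y'^2.
$$

Summing and using $\delta|\psi|^2\le|x|^2/\delta$ produces the first two terms of (8). The link noise adds at most $g^2\bar\gamma\tau\max_e(\ell_e^\top P\ell_e)\langle x,\mathcal Lx\rangle$, which is the third term. Hence $E_t\langle x_{t+1},Px_{t+1}\rangle\le r^2\langle x_t,Px_t\rangle$, proving (a).

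For (b), write $\lambda=g\lambda_k/a$, $\hat p=ap_k$ and $S=a\max_e\ell_e^\top P\ell_e$. We use the identity

$$
\frac{\hat p(1-b-\lambda)^2}{1-b\hat p}+b=\hat p(1-\lambda)^2+\frac{b(1-\hat p(1-\lambda))^2}{1-b\hat p}.
$$

It shows that (8), with $r=a-(1-\epsilon)g\lambda_2$, follows from

$$
\lambda(2-\lambda)\hat p-\frac{b(1-\hat p(1-\lambda))^2}{1-b\hat p}-\Gamma S\lambda\ge2(1-\epsilon)\nu\hat p. \tag{28}
$$

Let $\hat R=aR/g$, so that $\hat R\ge2/\nu_N\ge1$, and let $\nu_*=10(b+\nu)/\epsilon^2$. By (9), $\nu_*\hat R\le\epsilon^3/2$ and $b\le\epsilon^5/20$. Choose

$$
\hat p=\frac1{1-\lambda/2}\quad(\lambda\le\nu_*),\qquad \hat p=\frac{\epsilon/2}{1-\lambda/2}\quad(\lambda>\nu_*).
$$

Then $\epsilon/2\le\hat p\le2$ and $b\hat p\le\frac12$. The sum of $(\ell_e^\top u_k)^2$ over modes with $\lambda\le\nu_*$ is at most $\nu_*\hat R$. Since $\Gamma\le1$, it follows that

$$
\Gamma S\le\epsilon\Gamma\max_e\pi_e+2\nu_*\hat R\le\epsilon-\epsilon^2/2.
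$$

If $\lambda\le\nu_*$, then $\hat p\le1+\nu_*$ and $1-\hat p(1-\lambda)=\hat p\lambda/2\le\lambda$. The left side of (28) is at least $(2-2b-\epsilon)\lambda$, and the right side is at most $(2-2\epsilon+2\nu_*)\lambda$. Since $2b+2\nu_*\le\epsilon$, inequality (28) holds.

If $\lambda>\nu_*$, then $\hat p\le\frac12$ and the fraction in (28) is at most $5b$. The left side is at least $\epsilon^2\lambda/2-5b\ge5\nu$, while the right side is at most $\nu$. Part (a) now gives (b). ∎
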